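# Tensorized Personalized Federated Learning with One Bit per Factor Entry

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tensorized personalized federated learning ties each client's model to a shared tensor of low CP rank. The convergence theorem stated for TDPFed, which introduced this problem, controls only factor gradients, leaves an error floor, and uses a smoothness property that the factorized objective lacks. We propose SignTD, an algorithm for the same objective that drives a stronger quantity to zero: the gain available from a proximal move to *any* tensor of the permitted rank. It needs no bound on the factors or on client diversity. With about one bit per factor entry in each upload, it reaches accuracy $\epsilon$ after $O(\epsilon^{-3})$ uploads, whatever the size of the full tensor. For fixed tensor order and anonymous sampled clients, we prove that its numbers of uploads and uplink bits are optimal up to constants.

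## I. Introduction

Federated learning must cope with clients whose data differ and whose uplinks are slow. TDPFed [1] treats both difficulties in one objective. Each client keeps a full model, which a quadratic penalty pulls towards a shared tensor of order $N$ and CP rank at most $R$. That tensor has $D$ entries but is described by only $P$ factor entries.

Theorem 1 of [1] asserts that, under bounded diversity and partial participation, the mean squared factor gradient after $T$ rounds is of order $T^{-1/2}+\rho^2$. Here $\rho$ measures the local error. The theorem also places the personalized models in a ball around the shared model. Three problems remain. The floor $\rho^2$ does not decrease with $T$. A small factor gradient says little, since zero factors are stationary for every loss when $N\ge2$. Finally, the proof treats the objective as globally smooth in the factors, and the stated bound can fail for this reason (Section IV-A).

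We keep the objective of [1] and change the training procedure. Our contributions are the following.

1) We prove convergence in a gap that compares the shared model with all tensors of rank at most $R$. The gap dominates the normalized factor gradients. For a sufficiently strong penalty, it also certifies that the shared model is nearly the best rank-$R$ centre of the personalized models.

2) With $S$ uploads per round, each of about $P$ bits, the expected gap is $O(T^{-1}+(ST)^{-2/3})$. There is no floor and no dependence on $D$ or on the factor norms. Smooth nonnegative losses with bounded gradient noise suffice.

3) We deduce a polynomial bound on the unnormalized factor gradient for every order $N$, again without bounded iterates.

4) We prove matching lower bounds on uploads and bits, allowing arbitrary encoders and adaptive local computation.

The global guarantee requires the server to solve CP approximation problems. These reduce to an SVD for $N=2$, but are NP-hard in general for $N\ge3$ [9]. We therefore also treat a variant whose server only solves linear least-squares problems. It has the same rates for a weaker gap, which still dominates the normalized factor gradients. The paper contains no experiments.

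Section II discusses earlier work. Sections III and IV set up the problem, and Section V describes the algorithm. Sections VI and VII state the upper and lower bounds, and Section VIII concludes. Proofs are in the Appendix.

## II. Related Works

Dinh et al. introduced personalization by Moreau envelopes [2], and Toghani et al. analyzed an asynchronous version [3]. Both communicate full models and retain a term for the local error.

For matrix factors, Mu and Klabjan proved an $O(1/\log T)$ rate without bounded iterates [4]. Wang, Liu and Lui improved on this in the closest factor-gradient result we know [5]. On one machine, they reach gradient norm $\eta$ with $O(\eta^{-4})$ exact gradients, $O(\eta^{-8})$ stochastic gradients, or $O(\eta^{-6})$ under mean-square smoothness. Ma et al. obtain a federated $O(T^{-1/2})$ rate by assuming smoothness in the factors [6]. Fu et al. analyze unconstrained stochastic CP decomposition with bounded iterates [7]. This is a real restriction, because CP factors can diverge while their product converges [8]. All these results concern first-order stationarity in the factors.

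Variance reduction gives $\epsilon^{-3}$ complexity in centralized problems [10], in cross-device learning [11], and with nonconvex regularizers [12]. MARINA compresses gradient differences [13]. Such analyses measure error in the Euclidean norm, where unbiased compression to $P$ bits inflates the variance by order $D/P$ [14]. Communication sublinear in $D$ is known for norm-bounded convex learning [15] and for Frobenius-norm tensor approximation [16]. Our result covers general smooth nonconvex losses under a CP constraint.

Several of our tools are borrowed. The gap is the proximal-gradient decrease used in [17], applied to a nonconvex set. The sign estimator and its analysis by Gaussian width follow Plan, Vershynin and Yudovina [18]. Zhang and Kileel bounded covering numbers of CP tensors with unrestricted factors [19]; we derive the version we need from Warren's theorem [20] and the classical random-separation argument [21]. Tree-structured variance reduction comes from private optimization [22], [23], and multilevel debiasing of proximal points from Asi et al. [24].

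Lower bounds are known for stochastic gradient queries [25] and for prescribed classes of compressors [26]. Closest to our construction is that of Peng, Tang and Jia [27], who hide successive directions in weakly biased signs and count queries to individually smooth components. To count bits, we reuse the same coordinates at every stage, along a hidden valley in the spirit of Vavasis [28]. The information inequality for a single stage follows [29], [30].

## III. Preliminaries & System Model

### A. Preliminaries

Tensors lie in $\mathbb R^{I_1\times\dots\times I_N}$, and $\|\cdot\|$ is the Frobenius norm. A factor tuple is $A=(A^{(1)},\dots,A^{(N)})$, where $A^{(n)}\in\mathbb R^{I_n\times R}$ has columns $a_r^{(n)}$. We write
$$[\![A]\!]=\sum_{r=1}^R a_r^{(1)}\circ\dots\circ a_r^{(N)},\qquad D=\prod_n I_n,\qquad P=R\sum_n I_n,$$
and $\|A\|^2=\sum_n\|A^{(n)}\|^2$. The mode-$n$ unfolding of $[\![A]\!]$ is $A^{(n)}H_n^\top$, where $H_n$ is the Khatri–Rao product of the other factors. The tensors of $A,A',A_t,\hat A$ are denoted by $W,W',W_t,\hat W$.

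### B. System Model

Client $k$ has loss $f_k$ and weight $p_k$, with $\sum_kp_k=1$. Each upload comes from a client drawn independently from $(p_k)$, and a round contains at most $S$ uploads. Clients keep no state between uploads. They share a random string with the server.

## IV. Proposed Framework

### A. Overall Objective Function

Let each $f_k$ be $L$-smooth and let $\lambda>L$. The objective of [1] is $F(A)=\Phi([\![A]\!])$, where
$$\Phi=\sum_kp_k\Phi_k,\qquad \Phi_k(W)=\min_\theta\Big\{f_k(\theta)+\frac\lambda2\|\theta-W\|^2\Big\}.$$
The minimizer $\hat\theta_k(W)$ is the personalized model. We allow a weight decay $\mu\ge0$ and put $F_\mu(A)=F(A)+\frac\mu2\|A\|^2$. Only Corollary 1 needs $\mu>0$. The gradient with respect to $A^{(n)}$ is written $\nabla_n$.

Proposition 1 of [1] states that the client objectives are smooth and strongly convex in the factors, with constants depending only on $\lambda$ and $L$. Take two scalar factors and $f_k(\theta)=L\theta^2/2$ for all $k$. Then $F(a,b)=\gamma a^2b^2/2$ with $\gamma=\lambda L/(\lambda+L)$, which has neither property. For any step size $\eta$, start with $a^2,b^2\ge3/(\eta\gamma)$. Each exact gradient update then at least doubles the modulus of the factor it changes. Thus Theorem 1(a) of [1] fails without a further hypothesis.

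### B. Stationarity Gap

We consider two sets $\mathcal M(A)$ of permitted moves. The *global* set contains all factor tuples. The *mode-wise* set contains the tuples that differ from $A$ in at most one factor. For either choice, define
$$\mathcal G(A)=4L\sup_{A'\in\mathcal M(A)}\Big\{\langle\nabla\Phi(W),W-W'\rangle-L\|W'-W\|^2+\frac\mu2\big(\|A\|^2-\|A'\|^2\big)\Big\}.\tag{1}$$
The gap is nonnegative. With $\mu=0$ and no rank constraint, it would equal $\|\nabla\Phi(W)\|^2$.

**Proposition 1.** *(i) For either move set and every $n$,*
$$\|\nabla_nF_\mu(A)\|^2\le\Big(\|H_n\|_{\rm op}^2+\frac{\mu}{2L}\Big)\mathcal G(A).$$
*(ii) For global moves, $\mu=0$ and $\lambda\ge2L$,*
$$\sum_kp_k\|\hat\theta_k(W)-W\|^2\le\inf_{A'}\sum_kp_k\|\hat\theta_k(W)-W'\|^2+\frac{\mathcal G(A)}{2L\lambda}.$$

Part (i) has no converse. At $A=0$ with $N\ge2$ and $\mu=0$, all factor gradients vanish, while the global gap is at least the squared spectral norm of $\nabla\Phi(0)$.

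## V. Training Strategy

Put $\kappa=\lceil\lambda/(\lambda-L)\rceil$, so that $\kappa=2$ when $\lambda\ge2L$. The inputs include an accuracy $\epsilon$ and a number $m\ge1$ of sign bits. The integers $Q,J,\Lambda,b_j,\tau_j$ are set in Section VI.

### A. Personalized Model Training

Given $W$, a client represents its model as $\theta=W-g/\lambda$. A *pass of size $\tau$* repeats the following update $\kappa$ times: replace $g$ by the average of $\kappa\tau$ stochastic gradients of $f_k$ at $W-g/\lambda$.

Starting from zero, $\Lambda$ passes of size $\tau$ produce $g_0$. For $i\ge1$, a pass of size $2^i\tau$ turns $g_{i-1}$ into $g_i$. The client independently draws $\iota\ge1$ with $\Pr(\iota=i)=2^{-i}$. Running only the passes it needs, it forms
$$\hat g_k(W;\tau)=g_0+\mathbf 1\{\iota\le\Lambda\}\,2^\iota(g_\iota-g_{\iota-1}).\tag{2}$$

### B. Sign Uploads

To send a tensor $X$, the client rounds $\|X\|$ randomly and without bias to a neighbouring multiple $r$ of $\epsilon$. It sends $1+r/\epsilon$ in the Elias gamma code. It also sends the signs of $\langle\Gamma_l,X\rangle$, where $\Gamma_1,\dots,\Gamma_m$ are fresh standard Gaussian tensors from the shared string. The server decodes
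$$\mathcal C(X)=\sqrt{\frac\pi2}\,\frac rm\sum_{l=1}^m\operatorname{sign}\big(\langle\Gamma_l,X\rangle\big)\Gamma_l.$$
Encoding and decoding take $O(mD)$ arithmetic operations.

### C. Global Model Aggregation

The *level* $j(t)$ of step $t$ is the largest $j\in\{0,\dots,J\}$ such that $2^j$ divides $t$. Steps of level $J$ estimate the gradient afresh, and the other steps correct an earlier estimate.

**Algorithm 1 (SignTD).** For $t=0,\dots,Q-1$, with $j=j(t)$:

1. Draw $b_j$ clients. Send them $A_t$, and also $A_{t-2^j}$ if $j<J$.
2. If $j=J$, client $k$ uploads $X=\hat g_k(W_t;\tau_j)$. Otherwise it uploads $X=\hat g_k(W_t;\tau_j)-\hat g_k(W_{t-2^j};\tau_j)$.
3. Let $\hat G_t$ be the average of the decoded uploads, plus $\hat G_{t-2^j}$ if $j<J$.
4. Choose $A_{t+1}\in\mathcal M(A_t)$ that minimizes, to within $\epsilon^2/(50L)$,
$$\phi_t(A')=\langle\hat G_t,W'-W_t\rangle+\frac{3L}4\|W'-W_t\|^2+\frac\mu2\big(\|A'\|^2-\|A_t\|^2\big).$$

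Return $\hat A$, drawn uniformly from $A_0,\dots,A_{Q-1}$.

Step 4 fits a CP model to $W_t-2\hat G_t/(3L)$. The tolerance keeps it well defined when no best fit exists. For mode-wise moves, it consists of $N$ linear least-squares problems.

## VI. Convergence Analysis

We state the assumptions, then five lemmas, and then the main theorem.

**Assumption 1** (Smoothness). *Each $\nabla f_k$ is $L$-Lipschitz on the full tensor space, and $\lambda>L$.*

**Assumption 2** (Bounded variance). *Given the past, each stochastic gradient of $f_k$ is unbiased and has variance at most $\sigma^2$.*

**Assumption 3** (Lower boundedness). *There are real numbers $\Phi_*\le\inf\Phi$ and $\zeta\ge0$ such that, for all $W$,*
$$\sum_kp_k\|\nabla\Phi_k(W)\|^2\le\zeta^2+2L(\Phi(W)-\Phi_*).$$

Assumption 3 holds with $\zeta=\Phi_*=0$ for any nonnegative smooth losses, because (4) below gives $\|\nabla\Phi_k\|^2\le2L(\Phi_k-\inf\Phi_k)$. It also holds with $\Phi_*=\inf\Phi>-\infty$ under the diversity bound $\sum_kp_k\|\nabla\Phi_k-\nabla\Phi\|^2\le\zeta^2$.

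Fix $\Delta\ge F_\mu(A_0)-\Phi_*$ and $\epsilon>0$ with $\epsilon^2\le L\Delta$. With $c=10^6$ and the absolute constant $c_0$ of Lemma 3, set
$$\begin{aligned}
&B^2=\zeta^2+4L\Delta, &&\chi=\pi\big(1+c_0P\ln(2N)/m\big),\\
&Q=\lceil8L\Delta/\epsilon^2\rceil, &&J=\lceil\log_2(B/\epsilon)\rceil,\\
&w_j=(1+\min\{j,J-j\})^{-2}, &&\Lambda=\big\lceil\log_2\big(c(J+1)^4(B^2+\sigma^2)/\epsilon^2\big)\big\rceil,\\
&b_j=\lceil c\kappa^2\chi4^j/w_j^2\rceil, &&\tau_j=1+\big\lfloor c\chi\Lambda\sigma^2/(b_jw_j^2\epsilon^2)\big\rfloor.
\end{aligned}\tag{3}$$
The symbol $\lesssim$ hides factors that depend only on $\kappa$.

**Lemma 1.** *The gradient $\nabla\Phi_k(W)=\lambda(W-\hat\theta_k(W))$ is the fixed point of $g\mapsto\nabla f_k(W-g/\lambda)$. It is Lipschitz with constant $\lambda L/(\lambda-L)\le\kappa L$, and*
$$\Phi_k(W')\le\Phi_k(W)+\langle\nabla\Phi_k(W),W'-W\rangle+\tfrac L2\|W'-W\|^2.\tag{4}$$

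**Lemma 2.** *Let $G=\nabla\Phi_k(W)$ and $\nu=4^{-\Lambda}\|G\|^2+2\sigma^2/\tau$. The estimator (2) uses at most $3\kappa^2\Lambda\tau$ stochastic gradients in expectation, and*
$$\mathbb E\|g_0-G\|^2\le\nu,\qquad\|\mathbb E\hat g_k-G\|^2\le2^{-\Lambda}\nu,\qquad\mathbb E\|\hat g_k-G\|^2\le14\Lambda\nu.$$

The decoded uploads can have a large Frobenius error. Step 4, however, only tests them against differences of low-rank tensors. We therefore measure errors in the seminorm
$$\|X\|_{\mathcal Z}=\sup_{Z\in\mathcal Z}\langle X,Z\rangle\le\|X\|,\qquad\mathcal Z=\Big\{\frac{[\![A]\!]-[\![A']\!]}{\|[\![A]\!]-[\![A']\!]\|}:[\![A]\!]\ne[\![A']\!]\Big\}.$$

**Lemma 3.** *A standard Gaussian tensor $\Gamma$ satisfies $\mathbb E\|\Gamma\|_{\mathcal Z}^2\le c_0P\ln(2N)$, where $c_0$ is an absolute constant.*

**Lemma 4.** *If $X_1,\dots,X_b$ are i.i.d., square integrable and encoded independently, then*
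$$\mathbb E\Big\|\frac1b\sum_{i=1}^b\mathcal C(X_i)-\mathbb EX_1\Big\|_{\mathcal Z}^2\le\frac\chi b\big(\mathbb E\|X_1\|^2+\epsilon^2\big).$$

Write $\Psi_t=F_\mu(A_t)-\Phi_*$, $e_t=\|\hat G_t-\nabla\Phi(W_t)\|_{\mathcal Z}$ and $d_t=\|W_{t+1}-W_t\|$.

**Lemma 5.** *Let $t'<Q$. If $\mathbb E\Psi_t\le2\Delta$ for all $t\le t'$, then*
$$\sum_{t\le t'}\mathbb Ee_t^2\le\frac{(t'+1)\epsilon^2}{150}+\frac{L^2}{48}\sum_{t<t'}\mathbb Ed_t^2.$$

**Theorem 1** (Convergence of SignTD). *Let Assumptions 1–3 hold. Run Algorithm 1 from any $A_0$, with either move set and the parameters (3).*

*(a) The output satisfies $\mathbb E\,\mathcal G(\hat A)\le\epsilon^2$.*

*(b) Let client $k$ compute $g_0$ at $\hat W$ with $\tau=1+\lfloor\sigma^2/\epsilon^2\rfloor$, and put $\tilde\theta_k=\hat W-g_0/\lambda$. Then*
$$\sum_kp_k\mathbb E\|\tilde\theta_k-\hat\theta_k(\hat W)\|^2\le3\epsilon^2/\lambda^2.$$
*For global moves, $\mu=0$ and $\lambda\ge2L$, we also have*
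$$\mathbb E\Big[\sum_kp_k\|\hat\theta_k(\hat W)-\hat W\|^2-\inf_{\operatorname{rank}Z\le R}\sum_kp_k\|\hat\theta_k(\hat W)-Z\|^2\Big]\le\frac{\epsilon^2}{2L\lambda}.$$

*(c) The number of uploads $U$ and the number of rounds $T$ satisfy*
$$U\lesssim\chi\Big(\frac{L\Delta B}{\epsilon^3}+\frac{B^2}{\epsilon^2}\Big),\qquad T\le\frac{9L\Delta}{\epsilon^2}+\frac US.$$
*Each upload has $m$ sign bits and $\lesssim\Lambda$ further bits in expectation. The expected number of stochastic gradients in Algorithm 1 is $\lesssim\Lambda U+\chi\Lambda^2L\Delta\sigma^2/\epsilon^4$.*

*Proof.* See Appendix G.

**Remark 1.** Take $m=P$, so that $\chi=O(\ln 2N)$. Tuning $\epsilon$ to a budget of $T$ rounds gives
$$\mathbb E\,\mathcal G(\hat A)\lesssim\frac{L\Delta}T+\Big(\frac{\chi L\Delta B}{ST}\Big)^{2/3}+\frac{\chi B^2}{ST},$$
once $T$ is large enough that the tuned $\epsilon^2$ is at most $L\Delta$. For $\mu=0$, Proposition 1 gives the same bound for $\mathbb E\max_n\|\nabla_nF\|^2/\|H_n\|_{\rm op}^2$, with $0/0=0$. This replaces the rate $T^{-1/2}+\rho^2$ of [1], using about $P$ bits per upload in place of $P$ real numbers. Part (b) replaces the radius in [1, Theorem 1(b)] by the smallest radius that any rank-$R$ centre achieves, up to a vanishing error. The $\epsilon^{-4}$ sample term has the order of the unconstrained lower bound in [25], up to logarithms.

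**Remark 2.** The proof uses only that $A\mapsto[\![A]\!]$ is a polynomial map of degree at most $N$ in $P$ variables. It therefore also covers networks with several CP layers and dense biases, with $P$ the total parameter count.

Weight decay turns Theorem 1 into a bound on the unnormalized gradient of the original objective.

**Corollary 1.** *Let $N\ge2$, $\eta>0$, and let $\Delta\ge F(A_0)-\Phi_*+\eta\|A_0\|$ be positive. Set $\mu=\eta^2/\Delta$ and $\epsilon=\eta^N/\Delta^{N-1}$. If $\epsilon^2\le L\Delta$, then for either move set,*
$$\mathbb E\max_n\|\nabla_nF(\hat A)\|^{2/N}\le7\eta^{2/N}.$$

This takes $O(\eta^{-2N})$ server steps, $O(\eta^{-3N})$ uploads and $\tilde O(\eta^{-4N})$ stochastic gradients. For $N=2$, the exponents $4,6,8$ are those of [5].

## VII. Communication Lower Bound

We compare SignTD with all protocols of the following kind. For each upload, a freshly drawn client sees the shared random string and all earlier uploads. It adaptively queries exact values and gradients of its own loss. It then sends a word of a prefix-free code, where the code may depend on the shared string and the earlier uploads. The server uses the uploads and the shared string to decide when to stop and what to return. Client identities and weights are hidden from the protocol, and computation is unrestricted.

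A protocol has *budget $q$* if, whatever answers it receives, it uses at most $q$ uploads and at most $q$ queries per upload.

**Theorem 2** (Optimality). *There are absolute constants $c_1,c_2>0$ with the following property. Consider global moves with $\mu=0$, and let $R\le D/\max_nI_n$. Let $\lambda>L>0$, $\Delta>0$, $\zeta\ge0$, and suppose that*
$$0<\epsilon\le\frac{c_1L\Delta}{\sqrt N B},\qquad P\ge c_2N\ln(q+B/\epsilon).$$
*Suppose a protocol with budget $q$ achieves $\Pr(\mathcal G(\hat A)\le2\epsilon^2)\ge1/2$ on every instance that satisfies Assumptions 1 and 3 and $F(0)-\Phi_*\le\Delta$. Then its worst-case expected numbers of uploads and uplink bits are at least*
$$\frac{c_1L\Delta B}{N^{3/2}\epsilon^3}\qquad\text{and}\qquad\frac{c_1PL\Delta B}{N^{5/2}\epsilon^3},$$
*respectively.*

*Proof.* See Appendix I.

**Remark 3.** With exact gradients, SignTD is such a protocol. Its budget is polynomial in $\kappa,\chi$ and $B/\epsilon$, and it meets the success criterion by Markov's inequality. For fixed $N$ and $\kappa$, small $\epsilon$, and $P$ at least logarithmic in $B/\epsilon$, the choice $m=P$ attains both bounds. The optimal uplink cost is then $\Theta(PL\Delta B/\epsilon^3)$ bits. The hard instances have very many clients, so the theorem does not address small populations with memory.

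## VIII. Conclusion

The objective of TDPFed can be trained without an error floor, bounded factors or bounded diversity. One bit per factor entry lets the server compare its model with every tensor of the permitted rank, at the optimal uplink cost for fixed order. The sharp dependence on $N$ and the optimal number of rounds for very large $S$ remain open.

## Appendix

### A. Some Useful Results

We use the following published facts.

*Warren's theorem* [20]. If $n\ge p$, then $n$ real polynomials of degree at most $N$ in $p$ variables attain at most $(4eNn/p)^p$ sign vectors in $\{-1,1\}^n$.

*Gaussian suprema* [21]. Let $\mathcal Z$ be a symmetric subset of the unit sphere, with covering numbers $\mathcal N(r)$. Then $\sup_{Z\in\mathcal Z}\langle\Gamma,Z\rangle$ has mean at most $C\int_0^2\sqrt{\ln\mathcal N(r)}\,dr$ and variance at most $C$, for an absolute constant $C$.

*Fano's inequality for lists.* Let $v$ be uniform on a finite set, and let $\mathcal B(Y)$ always contain at most a fraction $\alpha<1$ of that set. Then $\Pr(v\in\mathcal B(Y))\le(I(v;Y)+\ln2)/\ln(1/\alpha)$.

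**Proof of Proposition 1.** Add a matrix $E$ to the $n$-th factor. The expression in braces in (1) is then at least
$$-\langle\nabla_nF_\mu(A),E\rangle-\big(L\|H_n\|_{\rm op}^2+\mu/2\big)\|E\|^2.$$
Maximizing over $E$ gives (i). If the quadratic coefficient is zero, so is the gradient.

For (ii), Lemma 1 gives $W-\sum_kp_k\hat\theta_k=\nabla\Phi(W)/\lambda$. Hence
$$\sum_kp_k\big(\|\hat\theta_k-W\|^2-\|\hat\theta_k-W'\|^2\big)=\frac2\lambda\Big(\langle\nabla\Phi(W),W-W'\rangle-\frac\lambda2\|W'-W\|^2\Big).$$
Since $\lambda/2\ge L$, this is at most $\mathcal G(A)/(2L\lambda)$. ∎

### B. Proof of Lemma 1

The inner problem is strongly convex. Its optimality condition says that $g(W)=\lambda(W-\hat\theta_k(W))$ satisfies $g(W)=\nabla f_k(W-g(W)/\lambda)$. Thus
$$\|g(W)-g(W')\|\le L\|W-W'\|+\tfrac L\lambda\|g(W)-g(W')\|,$$
which gives the Lipschitz constant. Using $\hat\theta_k(W)+W'-W$ as a candidate in the definition of $\Phi_k(W')$ gives (4), with $g(W)$ in place of the gradient. Exchanging $W$ and $W'$ and using the continuity of $g$ shows that $\Phi_k$ is differentiable with gradient $g$. ∎

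### C. Proof of Lemma 2

The fixed-point map contracts by $L/\lambda\le1-1/\kappa$. One update therefore turns a mean squared error $x$ into at most $(1-1/\kappa)^2x+\sigma^2/(\kappa\tau)$. A pass of size $\tau$ turns it into at most $x/4+\sigma^2/\tau$.

This gives $\mathbb E\|g_0-G\|^2\le\nu$. Since $\sigma^2/\tau\le\nu/2$, induction gives $\mathbb E\|g_i-G\|^2\le2^{-i}\nu$. The bias bound follows from $\mathbb E\hat g_k=\mathbb Eg_\Lambda$. Also $\mathbb E\|g_i-g_{i-1}\|^2\le6\cdot2^{-i}\nu$, so
$$\mathbb E\|\hat g_k-G\|^2\le2\nu+2\sum_{i=1}^\Lambda2^i\,\mathbb E\|g_i-g_{i-1}\|^2\le14\Lambda\nu.$$
The expected cost is at most $\kappa^2\tau\big(\Lambda+\sum_{i=1}^\Lambda2^{-i}2^{i+1}\big)=3\kappa^2\Lambda\tau$. ∎

### D. Proof of Lemma 3

Let $p=2P$ and $0<r\le2$. Suppose that $\mathcal Z$ contains $e^{pz}$ points at pairwise distance at least $r$, with $z\ge1$. Put $n=\lceil2\pi pz/r\rceil$, so that $p\le n\le8pz/r$.

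A Gaussian hyperplane through the origin separates a given pair with probability at least $r/\pi$. With $n$ independent hyperplanes, some pair remains unseparated with probability at most $\frac12e^{2pz}e^{-nr/\pi}\le\frac12$. Hence there are $\Gamma_1,\dots,\Gamma_n$ that give the points distinct sign vectors in $\{-1,1\}^n$.

These are sign vectors of the polynomials $(A,A')\mapsto\langle\Gamma_i,[\![A]\!]-[\![A']\!]\rangle$, which have degree at most $N$ in $p$ variables. Warren's theorem gives $e^z\le32eNz/r$. Since $z\le e^{z/2}$, we obtain $z\le2\ln(32eN/r)$, a bound that also holds when $z<1$.

A maximal separated set is a cover, so $\ln\mathcal N(r)\le4P\ln(32eN/r)$. The bounds on Gaussian suprema finish the proof. ∎

### E. Proof of Lemma 4

For $X\ne0$, let $u=X/\|X\|$ and write $\Gamma_l=\gamma_lu+\Gamma_l^\perp$ with $\Gamma_l^\perp\perp u$. Then $\mathcal C(X)=Y+V$, where
$$Y=\sqrt{\frac\pi2}\,\frac rm\sum_l|\gamma_l|\,u,\qquad V=\sqrt{\frac\pi2}\,\frac rm\sum_l\operatorname{sign}(\gamma_l)\Gamma_l^\perp.$$
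For $X=0$, set $Y=V=0$. We have $\mathbb E[Y\mid X]=X$ and $\mathbb E\|Y\|^2\le\frac\pi2\mathbb Er^2$. By independence,
$$\mathbb E\Big\|\frac1b\sum_iY_i-\mathbb EX_1\Big\|_{\mathcal Z}^2\le\frac{\pi}{2b}\mathbb Er^2.$$

Given all the variables $X,r,\gamma$, the average $\frac1b\sum_iV_i$ is a centred Gaussian. Its covariance is at most $\frac{\pi}{2mb^2}\sum_ir_i^2$ times the identity. Add an independent centred Gaussian that makes this bound an equality. By Jensen's inequality, doing so cannot decrease the expected squared seminorm. Lemma 3 now gives
$$\mathbb E\Big\|\frac1b\sum_iV_i\Big\|_{\mathcal Z}^2\le\frac{\pi c_0P\ln(2N)}{2mb}\mathbb Er^2.$$
Add the two bounds, multiply by two, and use $\mathbb Er^2\le\mathbb E\|X_1\|^2+\epsilon^2$. ∎

### F. Proof of Lemma 5

The hypothesis and Assumption 3 give $\mathbb E\sum_kp_k\|\nabla\Phi_k(W_t)\|^2\le B^2$ for $t\le t'$.

Consider a step $s\le t'$ of level $j$. Its uploads estimate $\nabla\Phi(W_s)$ if $j=J$, and $\nabla\Phi(W_s)-\nabla\Phi(W_{s-2^j})$ otherwise. Let $\mathcal E_s$ be the decoded average minus this target, and put $\nu_j=4^{-\Lambda}B^2+2\sigma^2/\tau_j$. By Lemmas 1 and 2, an uploaded tensor satisfies
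$$\mathbb E\|X\|^2\le84\Lambda\nu_j+\begin{cases}2B^2,&j=J,\\[2pt]3\kappa^2L^2\,2^j\sum_{i=s-2^j}^{s-1}\mathbb Ed_i^2,&j<J.\end{cases}$$
Its conditional bias has mean square at most $4\cdot2^{-\Lambda}\nu_j$. Applying Lemma 4 conditionally on the past gives
$$\mathbb E\|\mathcal E_s\|_{\mathcal Z}^2\le\frac{2\chi}{b_j}\big(\mathbb E\|X\|^2+\epsilon^2\big)+8\cdot2^{-\Lambda}\nu_j.$$

Let $\beta_j=w_j^2\epsilon^2/c$. The choices (3) ensure that
$$\frac\chi{b_j}\le\frac{w_j^2}{c\kappa^24^j},\qquad\frac{\chi\Lambda\sigma^2}{b_j\tau_j}\le\beta_j,\qquad2^{-\Lambda}(B^2+\sigma^2)\le\beta_j,\qquad B^2\le4^J\epsilon^2.$$
Using $\Lambda4^{-\Lambda}\le2^{-\Lambda}$, we get $168\chi\Lambda\nu_j/b_j\le337\beta_j$. The rounding term is at most $2\beta_j$ and the bias term at most $16\beta_j$. At level $J$, the remaining term is at most $4\beta_J$. Therefore
$$\mathbb E\|\mathcal E_s\|_{\mathcal Z}^2\le\frac{w_j^2}c\Big(360\epsilon^2+\mathbf 1\{j<J\}\frac{6L^2}{2^j}\sum_{i=s-2^j}^{s-1}\mathbb Ed_i^2\Big).\tag{5}$$

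Starting from $t$, repeatedly apply $s\mapsto s-2^{j(s)}$ until level $J$ is reached. Call the steps visited, including $t$, the *ancestors* of $t$. Their levels increase strictly, and $\hat G_t-\nabla\Phi(W_t)$ is the sum of their errors. Since $\sum_jw_j\le4$, the Cauchy–Schwarz inequality gives
$$e_t^2\le4\sum_{s\text{ ancestor of }t}\|\mathcal E_s\|_{\mathcal Z}^2/w_{j(s)}.$$
A step $s$ of level $j$ is an ancestor only of steps in $[s,s+2^j)$. For fixed $j<J$, the windows $[s-2^j,s)$ are disjoint. Summing (5) thus yields
$$\sum_{t\le t'}\mathbb Ee_t^2\le\frac{5760}c(t'+1)\epsilon^2+\frac{96L^2}c\sum_{t<t'}\mathbb Ed_t^2.$$
The claim follows from $c=10^6$. ∎

### G. Proof of Theorem 1

*Part (a).* Let $\gamma_t=-\inf_{\mathcal M(A_t)}\phi_t$, which is finite and nonnegative. By the definition of $e_t$, the expression in braces in (1) at $A=A_t$ is at most
$$-\phi_t(A')+e_t\|W'-W_t\|-\tfrac L4\|W'-W_t\|^2\le\gamma_t+e_t^2/L.$$
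Hence $\mathcal G(A_t)/(4L)\le\gamma_t+e_t^2/L$. Next, (4) gives
$$\Psi_{t+1}-\Psi_t\le\phi_t(A_{t+1})+e_td_t-\frac L4d_t^2\le-\gamma_t+\frac{\epsilon^2}{50L}+\frac{2e_t^2}L-\frac L8d_t^2.$$
Combining the two inequalities,
$$\Psi_{t+1}+\frac{\mathcal G(A_t)}{4L}+\frac L8d_t^2\le\Psi_t+\frac{3e_t^2}L+\frac{\epsilon^2}{50L}.\tag{6}$$

We prove by induction on $t'<Q$ that
$$\mathbb E\Psi_{t'+1}+\sum_{t\le t'}\Big(\frac{\mathbb E\mathcal G(A_t)}{4L}+\frac L{16}\mathbb Ed_t^2\Big)\le\Delta+\frac{(t'+1)\epsilon^2}{25L}\le2\Delta.\tag{7}$$
The last inequality holds because $Q\le9L\Delta/\epsilon^2$. All terms on the left are nonnegative. The earlier cases of (7), together with $\Psi_0\le\Delta$, therefore supply the hypothesis of Lemma 5 and show that its right side is finite. Summing (6) over $t\le t'$ and inserting Lemma 5 proves (7).

Taking $t'=Q-1$ gives $\mathbb E\mathcal G(\hat A)\le8L\Delta/Q\le\epsilon^2$.

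*Part (b).* By (7) and Assumption 3, $\mathbb E\sum_kp_k\|\nabla\Phi_k(\hat W)\|^2\le B^2$. Lemma 2 then bounds the first quantity by $(4^{-\Lambda}B^2+2\epsilon^2)/\lambda^2\le3\epsilon^2/\lambda^2$. The second claim follows from (a) and Proposition 1(ii).

*Part (c).* Apart from step $0$, at most $Q2^{-j}$ steps have level $j$. Since $w_J=1$ and $w_j^{-2}\le(J-j+1)^4$,
$$U\le b_J+Q\sum_j2^{-j}b_j\lesssim\chi\Big(4^J+Q\sum_j2^j(J-j+1)^4\Big)\lesssim\chi(4^J+Q2^J).$$
Now use $2^J\le2B/\epsilon$. Step $t$ takes $\lceil b_{j(t)}/S\rceil$ rounds, so $T\le Q+U/S$.

The expected number of gradients in a step of level $j$ is at most
$$6\kappa^2\Lambda b_j\tau_j\lesssim\Lambda b_j+\chi\Lambda^2\sigma^2/(w_j^2\epsilon^2).$$
The sample bound follows because $\sum_{t<Q}w_{j(t)}^{-2}\le1+Q\sum_j2^{-j}(j+1)^4\lesssim Q$.

Finally, the code for $r$ has at most $1+2\log_2(2+\|X\|/\epsilon)$ bits. By (7), $\sum_t\mathbb Ed_t^2\le32\Delta/L$. The moment bound in Appendix F then gives $\mathbb E\|X\|^2\lesssim2^JB^2+\Lambda(B^2+\sigma^2)$. By Jensen's inequality, the expected length is $\lesssim\Lambda$. ∎

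### H. Proof of Corollary 1

We have $\frac\mu2\|A_0\|^2\le\eta\|A_0\|$, so Theorem 1 applies. By (7), $\mathbb E\|\hat A\|^2\le4\Delta/\mu=4\Delta^2/\eta^2$. Since $\|H_n\|_{\rm op}\le\|A\|^{N-1}$, Proposition 1(i) gives
$$\max_n\|\nabla_nF(A)\|\le\mu\|A\|+\|A\|^{N-1}\sqrt{\mathcal G(A)}+\sqrt{\mu\mathcal G(A)/(2L)}.$$
The map $x\mapsto x^{2/N}$ is subadditive. By Hölder's inequality, the required expectation is at most
$$(4\eta^2)^{1/N}+(4\Delta^2/\eta^2)^{(N-1)/N}\epsilon^{2/N}+\big(\mu\epsilon^2/(2L)\big)^{1/N}\le(2+4+1)\eta^{2/N}.$$
This proves the corollary. ∎

### I. Proof of Theorem 2

Symbols introduced in this appendix are local to it.

**Step 1: A hard function.** Let $d,M$ be positive integers, and let $0<\delta\le1/32$ with $\delta M\le1$. Put $\mathcal V=\{\pm d^{-1/2}\}^d$ and fix $v_1,\dots,v_M\in\mathcal V$.

Let $\vartheta(z)$ equal $0$ for $z\le0$, $\sin^2(\pi z/2)$ on $[0,1]$, and $1$ for $z\ge1$. Its derivative is Lipschitz and lies in $[0,\pi/2]$. Moreover, $\vartheta'\ge1$ wherever $\vartheta\in[1/4,3/4]$.

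The variable is $x=(u,y_0,y_1)\in\mathbb R\times\mathbb R^d\times\mathbb R^d$, and $y_j$ means $y_{j\bmod2}$. Given $s=(s_1,\dots,s_M)$ with $\|s_j\|\le1$, define for $1\le j\le M$
$$\begin{aligned}
&r_j=\|y_j-v_j\|,\qquad a_j=\vartheta(2-8r_j),\qquad\bar a_j=\vartheta(2-4r_j),\\
&\psi_j=\vartheta(3-\|y_j\|)\big(\delta(15-\|y_j\|^2)+2\langle y_j,s_j\rangle\big),\\
&\rho_j=\vartheta(3(u-j)+2),\qquad\omega_j=\vartheta(3(u-j+1))\,\vartheta(3(j-u)).
\end{aligned}$$
Set $a_0=\bar a_0=1$ and $\psi_0=0$. Note that $a_j>0$ implies $\bar a_j=1$. Put
$$a=1+\sum_{j=1}^M\rho_j(a_j-a_{j-1}),\qquad\ell=\int_0^u\vartheta(M+1-z)\,dz,$$
$$h_s(x)=400\delta(u-2\ell a)-\sum_{j=1}^M\omega_j(\bar a_{j-1}\psi_j+\bar a_j\psi_{j-1})+\delta\sum_{i=0}^1\int_0^{\|y_i\|}\vartheta(z-1)\,dz.$$
We say that $x$ *hits* $v_j$ if $r_j\le1/2$.

For $u\in[j-1,j]$, only $\omega_j$ can be nonzero, and $a=(1-\rho_j)a_{j-1}+\rho_ja_j$. The weight $\rho_j$ varies only in the middle third of this interval, where $\omega_j=1$. We have $a=1$ for $u\le0$, $a=a_M$ for $u\ge M$, and $\ell=u$ for $u\le M$. Also $0\le\delta\ell\le2$ for $u\ge0$. By the product rule on each of these regions, there is an absolute constant $C_1\ge1$ such that $\nabla h_s$ is $C_1$-Lipschitz and has norm at most $C_1$.

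For $1\le j\le M$, let $h_s^{(j)}$ be obtained by setting $a_i=\bar a_i=0$ for all $i\ge j$. It obeys the same bounds and depends only on $v_1,\dots,v_{j-1}$ and $s_1,\dots,s_j$. It agrees with $h_s$ near any point that hits no $v_i$ with $i\ge j$.

Let $h$ denote $h_s$ with $s_j=\delta v_j$ for all $j$. In this case
$$\psi_j=\delta\,\vartheta(3-\|y_j\|)(16-r_j^2)\in[0,16\delta].$$
Hence $h(0)=0$ and $h\ge-400\delta(M+1)-32\delta\ge-832\delta M$.

**Step 2: If $\|\nabla h(x)\|\le\delta/4$, then $x$ hits $v_M$.** For $u\le0$, we have $\partial_uh=-400\delta$. For $u\ge M$ and $r_M>1/2$, we have $\partial_uh=400\delta$. It remains to exclude $u\in[j-1,j]$ for $1\le j\le M$.

On this interval, $|\omega_j'|\le5$, so the first sum in $h$ contributes at most $160\delta$ to $|\partial_uh|$. If $\partial_ua=0$, it follows that $400|1-2a|\le160+1/4$. Thus
$$\partial_ua=0\quad\Longrightarrow\quad a\in[1/4,3/4].\tag{8}$$

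Let $\{i,i'\}=\{j-1,j\}$ with $i\ge1$ and $r_i>0$, and let $\alpha_i$ be the coefficient of $a_i$ in $a$. Write $\partial$ for the derivative in $y_i$ along $(y_i-v_i)/r_i$. Then $\partial r_i=1$. We also have $\partial\|y_i\|\ge0$ when $\|y_i\|\ge1$, and $\partial\|y_i\|\ge1/3$ when $\|y_i\|\ge2$. Every term of $\partial h$ is therefore nonnegative. Keeping three of them gives
$$\frac\delta4\ge\partial h\ge6400\,\delta u\,\alpha_i\vartheta'(2-8r_i)+2\delta\,\omega_j\bar a_{i'}\vartheta(3-\|y_i\|)\,r_i+\frac\delta3\mathbf 1\{\|y_i\|\ge2\}.\tag{9}$$
In particular, $\|y_i\|<2$ and $\vartheta(3-\|y_i\|)=1$.

Suppose that $u$ lies in the middle third. If $a_{i'}>0$, then (9) gives $r_i\le1/8$, so $a_i=1$. The same conclusion is immediate if $i=0$ or $r_i=0$. Hence $a_{j-1}$ and $a_j$ are both $0$ or both $1$. Then $\partial_ua=0$ and $a\in\{0,1\}$, contradicting (8).

Suppose that $u$ lies in an outer third. Then $\partial_ua=0$ and $a=a_i$ for one index $i$, with $\alpha_i=1$. By (8), $a_i\in[1/4,3/4]$. This forces $i\ge1$, $u\ge2/3$, $r_i>0$ and $\vartheta'(2-8r_i)\ge1$, contradicting (9).

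**Step 3: A federated instance.** Assume that $I_1=\max_nI_n$. Choose $R_n\le I_n$ for $n\ge2$ with $R/2\le\prod_{n\ge2}R_n\le R$. This is possible because increasing one $R_n$ by one at most doubles the product. Consider the box of indices with $i_n\le R_n$ for all $n\ge2$. It has at least $P/(2N)$ entries, and every tensor supported on it has rank at most $R$.

Let $W_\parallel$ and $W_\perp$ be the parts of $W$ inside and outside the box. Choose the largest $d$ such that the box has at least $2d+1$ entries. Let $x(W)$ be $L/B$ times a fixed list of $2d+1$ of these entries. Set
$$\delta=\frac{32C_1\sqrt N\,\epsilon}B,\qquad M=\Big\lfloor\frac{L\Delta}{832B^2\delta}\Big\rfloor.$$
For small $c_1$, we have $M\ge1$ and $\delta\le\delta M\le1/3328$. For large $c_2$, we have $d\ge\max\{200,P/(8N)\}$ and $\bar q:=e^{d/32}\ge q^2+M+1$.

Index the clients by $s\in\mathcal V^M$. Choose their weights so that all coordinates of a sampled $s$ are independent and $\mathbb Es_j=\delta v_j$. Define
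$$\Phi_s(W)=\frac{B^2}{2C_1L}h_s(x(W))+\frac L4\|W_\perp\|^2,\qquad f_s(\theta)=\max_W\Big\{\Phi_s(W)-\frac\lambda2\|\theta-W\|^2\Big\},\tag{10}$$
where the maximum is over all tensors.

The function $\Phi_s$ is $L/2$-smooth. Lemma 1, applied to $-\Phi_s$, shows that $f_s$ is $L$-smooth. Moreover, $f_s(\theta)+\frac\lambda2\|\theta-W\|^2\ge\Phi_s(W)$, with equality at $\theta=W-\nabla\Phi_s(W)/\lambda$. So $\Phi_s$ is the envelope of $f_s$. Since $h_s$ is affine in $s$, the average $\Phi$ is given by (10) with $h$ in place of $h_s$.

Step 1 gives $\Phi(0)=0$ and $\Phi(W)\ge-\Delta/2+\frac L4\|W_\perp\|^2$. With $\Phi_*=-\Delta$,
$$\|\nabla\Phi_s(W)\|^2\le\frac{B^2}4+\frac{L^2}4\|W_\perp\|^2\le\zeta^2+2L(\Phi(W)-\Phi_*).$$
The instance is therefore admissible.

We now relate the gap to $\nabla h$. For $n\ge2$, let $W^{[n]}$ be the part of $W$ with $i_n>R_n$. Multiplying the corresponding rows of $A^{(n)}$ by $3/4$ in (1) gives $\mathcal G(A)\ge\frac{L^2}4\|W^{[n]}\|^2$. Thus $L^2\|W_\perp\|^2\le4(N-1)\mathcal G(A)$.

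The move to $W'=W_\parallel-(\nabla\Phi)_\parallel/(2L)$ gives $\mathcal G(A)\ge\|(\nabla\Phi)_\parallel\|^2-2L^2\|W_\perp\|^2$. Together, these bounds give $\|(\nabla\Phi)_\parallel\|^2\le8N\mathcal G(A)$. If $\mathcal G(A)\le2\epsilon^2$, then
$$\|\nabla h(x(W))\|=\frac{2C_1}B\|(\nabla\Phi)_\parallel\|\le\frac\delta4.$$
By Step 2, every successful output hits $v_M$. Here and below, $W$ hits a vector when $x(W)$ does.

**Step 4: A simulation in stages.** Draw $v_1,\dots,v_M$ independently and uniformly. For fixed $y$, the inequality $\|y-v_j\|\le1/2$ implies $y\ne0$ and $\langle y,v_j\rangle\ge\frac{\sqrt3}2\|y\|$. By Hoeffding's inequality, a fixed point hits $v_j$ with probability at most $e^{-3d/8}$.

Let $f_s^{(j)}$ be built from $h_s^{(j)}$ as in (10). We simulate the protocol with the same clients and random string, starting in stage $1$. On a query $\theta$ in stage $j\le M$, compute the maximizer $W$ that defines $f_s^{(j)}(\theta)$, and *test* it. If it hits $v_j$, pass to stage $j+1$ and process the query again. Otherwise answer according to $f_s^{(j)}$. In stage $M+1$, give the true answers. One extra client, which uploads nothing, submits the final output for testing. There are at most $\bar q$ tests.

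An *accident* occurs if a point tested in stage $j$ hits some $v_i$ with $i>j$. Before stage $i$, the simulation is independent of $v_i$. An accident therefore has probability at most $\bar q^2e^{-3d/8}\le1/8$.

Without an accident, each answer in a stage $j\le M$ comes from a maximizer near which $h_s^{(j)}$ and $h_s$ agree. By strict concavity, this point is also the maximizer for $f_s$, so the answer is the true one. The simulation then coincides with the real execution. If that execution succeeds, all $M$ stages end.

**Step 5: The cost of one stage.** Put $n_0=10^{-4}\delta^{-2}$. For each $j\le M$, we claim that each of the following events has probability at most $1/8$:

- Stage $j$ ends, and at most $n_0$ uploads are completed during it.
- Stage $j$ ends, and the uploads completed during it contain at most $dn_0$ bits.

Condition on the shared string, on $v_1,\dots,v_{j-1}$, and on the first $j-1$ components of every client's index. These determine whether and where stage $j$ begins. Suppose that it does. The vector $v=v_j$ is still uniform. Given $v$, the $j$-th components of the clients' indices, which we call their *samples*, are independent with mean $\delta v$. This includes the client that is active when the stage begins.

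Continue the stage without ever advancing. This run agrees with the simulation until the first hit of $v$. Let $Y$ consist of its first $\lfloor n_0\rfloor$ uploads for the first event, or its first $\lfloor dn_0\rfloor$ bits for the second. Let $Y_i$ be the retained part of upload $i$, possibly empty. Given $Y_{<i}$, it is a function of one fresh sample and takes values in a prefix-free set.

*Information in $Y$.* Let $v^l$ be $v$ with coordinate $l$ flipped, and let $\mathsf P_v$ be the law of $Y$ given $v$. Because the coordinates of $v$ are independent, $I(v;Y)$ is at most the sum over $l$ of the information about coordinate $l$ given all the others. Convexity of relative entropy then gives
$$I(v;Y)\le\mathbb E_v\sum_{l=1}^d\mathrm{KL}(\mathsf P_v\|\mathsf P_{v^l}).$$

Fix $v$ and $Y_{<i}$. Let $s'$ be the next sample and put $\xi=\sqrt d(s'-\delta v)$. Flipping coordinate $l$ of $v$ multiplies the law of $s'$ by $1\pm2\delta\xi_l/(1-\delta^2)$, with the sign determined by $v$. This ratio is at least $1/3$. We bound relative entropy by the chi-square divergence. The contribution of $Y_i$ to the chain rule, summed over $l$, is then at most
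$$\frac{12\delta^2}{(1-\delta^2)^2}\,\mathbb E\big\|\mathbb E[\xi\mid Y_i]\big\|^2\le22\delta^2\,\mathbb E\big\|\mathbb E[\xi\mid Y_i]\big\|^2.$$

The last expectation is at most $d$, and it vanishes when $Y_i$ is constant. For a second bound, let $z=\mathbb E[\xi\mid Y_i=y]$. Jensen's inequality and Hoeffding's lemma give
$$\Pr(Y_i=y)\,e^{\|z\|^2}\le\mathbb Ee^{\langle z,\xi\rangle}\le e^{\|z\|^2/2}.$$
The expectation is thus at most twice the entropy of $Y_i$ in nats. By Kraft's inequality, this is at most $2\ln2$ times the expected length of $Y_i$. Summing over $i$ gives, for either definition of $Y$,
$$I(v;Y)\le31\delta^2dn_0\le d/200.$$

*From information to hits.* Call a client *early* if $Y$ contains in full all uploads of this stage that precede it. Either event above requires an early client to hit $v$. For an early client $i$ and $v'\in\mathcal V$, let $g_i(v')$ be the fraction of samples in $\mathcal V$ with which it would test a point hitting $v'$. This function is determined by the preceding uploads, and its average over $v'$ is at most $\bar qe^{-3d/8}$.

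By Markov's inequality, the set
$$\mathcal B(Y)=\{v':g_i(v')>e^{-d/8}\text{ for some early client }i\}$$
contains at most a fraction $\bar q^2e^{-d/4}\le e^{-d/8}$ of $\mathcal V$. Given $v$ and the preceding uploads, a client's sample has density at most $(1+\delta)^d$ relative to the uniform law. That client therefore hits $v$ with probability at most $e^{\delta d}g_i(v)$. Fano's inequality and a union bound show that some early client hits $v$ with probability at most
$$\frac{d/200+\ln2}{d/8}+\bar q\,e^{\delta d-d/8}\le0.04+\frac{8\ln2}{d}+e^{-d/16}<\frac18.$$
This proves the claim.

**Step 6: Summing over stages.** Fix $j$. With probability at least $\frac12-\frac18-\frac18=\frac14$, the real execution succeeds, no accident occurs, and stage $j$ contains more than $n_0$ uploads. The same holds with more than $dn_0$ bits. Each upload is completed in exactly one stage. Averaged over $v_1,\dots,v_M$, the real execution therefore uses at least $Mn_0/4$ uploads and $Mdn_0/4$ bits in expectation.

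Finally, $M\ge L\Delta/(1664B^2\delta)$ and $d\ge P/(8N)$. Substituting $\delta=32C_1\sqrt N\epsilon/B$ gives both bounds, after decreasing $c_1$ if necessary. ∎
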